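# Bisection for the spherical cone: The cost of matching the best Lipschitz lower bound

Claude

*Autonomous unpublished manuscript*

How far must a global optimisation algorithm fall behind the best possible choice of evaluation points? Let $f$ be a function of $n\ge2$ variables with a known Lipschitz constant for the Euclidean norm. Suppose that $N$ evaluations, chosen with full knowledge of $f$, prove a lower bound for $f$ on a compact set. For fixed $n$ and $\eta>0$, we give a bisection algorithm which comes within $\delta$ of that bound after $O(N\delta^{-\kappa_n-\eta})$ tests of membership in the epigraph, where

$$\kappa_n=\frac{\lfloor (n-1)^2/4\rfloor}{n-1}.$$

When the domain is a Euclidean ball the exponent $\kappa_n$ cannot be lowered, even for $N=2$ and for randomised algorithms using exact function values. Thus the overhead is subpolynomial in the plane and polynomial from three variables on. The algorithm also brackets the minimum from above, provided the $N$ evaluations localise the minimisers.

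*AMS Subject Classification:* 90C26, 65Y20, 52C17.

*Key words:* Bisection, Lipschitz optimisation, certificate, membership test, incidence, monotone map.

## Introduction

Wood [17] recast bisection as a search, by membership tests, for the lowest point of a set which is closed upwards under a cone. When the cone has a spherical base, these sets are the epigraphs of Lipschitz functions. Wood worked with a simplex base and proved linear convergence per iteration, although one iteration may involve a great many evaluations.

Ordinary bisection has a further merit. It uses only logarithmically more tests than a searcher who knows the answer and has merely to prove it. Our purpose is to determine what becomes of this merit for the spherical cone.

For functions of one variable, Hansen, Jaumard and Lu [10] showed that Piyavskii's algorithm needs at most $4N+1$ evaluations when the best possible algorithm needs $N$. In several variables, the known guarantees [4, 6, 18] are expressed through the integral

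$$I_\delta(f)=\int_K (f(x)-f^*+\delta)^{-n}\,dx,$$

where $f^*$ is the minimum of $f$ on the domain $K$. The corresponding lower bounds require the true Lipschitz constant to be strictly smaller than the one used. Cone-ordered sets need have no such margin, and distance functions do not. Without it, a function whose minimum value is proved by $N$ evaluations has $I_\delta(f)=O(N\delta^{-(n-1)})$, and this order is attained (Example 1).

We show that the correct exponent is $\kappa_n$, which is at most a quarter of $n-1$. The upper bound holds on every compact domain, and it is matched on the ball. On every other convex body the exponent is at least $\kappa_n/2$. Table 1 lists the first few values.

**Table 1.** The power of $1/\delta$ which multiplies $N$, apart from an arbitrarily small $\eta$

| Number of variables | 2 | 3 | 4 | 5 | 6 | odd $n$ |
|---|---|---|---|---|---|---|
| Guarantee given by $I_\delta$ | 1 | 2 | 3 | 4 | 5 | $n-1$ |
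| Optimal exponent, worst domain | 0 | 1/2 | 2/3 | 1 | 6/5 | $(n-1)/4$ |

Section 1 sets out the problem, Section 2 the results and Section 3 the algorithm. The geometry behind its iterative step is developed in Section 4, and the tests are counted in Section 5. Section 6 contains the lower bounds. Examples follow in Section 7, and earlier work is discussed in Section 8.

## 1. The problem: Tests and certificates

Let $\Omega$ be a compact convex subset of the unit ball of $\mathbb R^n$, and let $K\subseteq\Omega$ be compact and non-empty. We minimise over $K$ and may sample anywhere in $\Omega$. Usually $K=\Omega$. Throughout, $n\ge2$ and $m=n-1$, so that

$$\kappa=\kappa_n=\max_{j=0,\dots,m}\frac{j(m-j)}{m}.$$

**Definition 1.1.**

(1) A function $f:\Omega\to[-2,2]$ is *admissible* if $|f(x)-f(x')|\le|x-x'|$ for all $x,x'$. We put $f^*=\min_K f$.

(2) A *test* at $(x,y)\in\Omega\times\mathbb R$ reports whether $f(x)\le y$. An *evaluation* at $x$ reports $f(x)$.

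The normalisations are obtained by rescaling and subtracting one function value. Evaluations on a finite set $X\subseteq\Omega$ yield the lower envelope

$$F_X(x)=\max_{c\in X}\,\bigl(f(c)-|x-c|\bigr)\le f(x).$$

The function $\max(F_X,-2)$ is admissible and agrees with $f$ on $X$. Hence these evaluations prove no non-trivial lower bound better than $\min_KF_X$.

**Definition 1.2.**

(1) The *best $N$-point bound* is $L_N(f)=\max_{|X|\le N}\min_K F_X$.

(2) A set $X$ is *$(\varepsilon,\delta)$-localising* if $F_X\ge\min(f-\varepsilon,\ f^*+2\delta)$ on $K$.

The maximum in (1) exists by compactness. In (2), the envelope must be accurate to within $\varepsilon$ wherever it fails to exclude a minimiser by the margin $2\delta$. Some such condition is needed when upper bounds are compared, because an informed searcher can simply name a hidden minimiser (Example 2).

## 2. The spherical cone: The results

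**Theorem 2.1.** *Let $n\ge2$ and $\eta>0$. Given $\Omega$, $K$, $\delta\in(0,1)$ and $\varepsilon\ge0$, the deterministic Algorithm 3.1 maintains, by tests alone, a number $L\le f^*$ and a number $U$ together with a point $z\in K$ satisfying $f(z)\le U$. There is a constant $C=C(n,\eta)$ such that, for every admissible $f$ and every $N\ge1$, the following hold after at most*

$$CN\delta^{-\kappa_n-\eta}$$

*tests.*

(1) *If $\varepsilon=0$, then $L\ge L_N(f)-\delta$.*

(2) *If $f$ has an $(\varepsilon,\delta)$-localising set of at most $N$ points, then $U-L\le\varepsilon+\delta$.*

The algorithm is not told $N$. In the next theorem a *rule* is any adaptive, possibly randomised, way of choosing evaluations. An evaluation can replace a test, so the theorem covers both kinds of information.

**Theorem 2.2.** *Let $n\ge3$.*

(1) *Let $K=\Omega$ be the unit ball and put $\varepsilon=24\sqrt n\,\delta$. There is $c=c(n)>0$ such that, for all sufficiently small $\delta$ and every rule making at most $c\delta^{-\kappa_n}$ evaluations, some admissible $f$ has these properties:*

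- *$L_2(f)=f^*$;*
- *$f$ has an $(\varepsilon,\delta)$-localising set of at most $n$ points;*
- *with probability at least $1/2$, the set $X'$ chosen by the rule has $\min_KF_{X'}\le f^*-2(\varepsilon+\delta)$.*

(2) *Let $K=\Omega$ have non-empty interior. There are $N_0$ and $c>0$, depending only on $K$, such that for all sufficiently small $\delta$ and every rule making at most $c\delta^{-\kappa_n/2}$ evaluations, some admissible $f$ has $\min_KF_{X'}\le L_{N_0}(f)-2\delta$ with probability at least $1/2$.*

So on the ball the exponent is optimal in both parts of Theorem 2.1. For $n=2$ it is zero.

## 3. The spherical cone: The algorithm

To prove that $f$ exceeds a given level, we must cover $K$ by balls on which it is known to do so. We keep weights on a family of candidate balls. We then test a ball which contains many uncovered points and also lies inside much candidate weight, so that either answer brings progress.

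Fix $h\in(0,1/10)$. Let $S\subseteq\Omega$ be finite. Let $\mathcal P$ be a finite family of closed balls, with centres in $\Omega$, radii at most $5$, and positive weights $w(p)$. A ball $p$ has centre $c_p$ and radius $r_p$.

**Definition 3.1.** A pair $(z,p)\in S\times\mathcal P$ is an *incidence* if $|z-c_p|\le r_p-h$. For a non-empty set $E$ of incidences, let $S(E)$ and $\mathcal P(E)$ be the points and balls occurring in it. Its *mass* and its two *mean degrees* are

$$\mu(E)=\sum_{(z,p)\in E}w(p),\qquad a(E)=\frac{\mu(E)}{|S(E)|},\qquad b(E)=\frac{\mu(E)}{w(\mathcal P(E))}.$$

The following is the geometric core of the paper.

**Proposition 3.1.** *For $\eta>0$ there is $C_1=C_1(n,\eta)\ge1$ such that, with $\rho=C_1h^{-\kappa-\eta/2}$, every non-empty set $E$ of incidences admits a closed ball $q$, centred in $\Omega$, with*

$$w\{p\in\mathcal P:p\supseteq q\}\ge a(E)/\rho,\qquad |S\cap q|\ge b(E)/\rho .$$

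Now put $h=\delta/10$. Choose $h$-nets $Z\subseteq K$ of $K$ and $Y\subseteq\Omega$ of $\Omega$, each with at most $(3/h)^n$ points. Let $\mathcal P_0$ consist of the balls with centre in $Y$ and radius a multiple of $h$ in $(0,5]$.

At level $s$, call a ball $q$ centred in $\Omega$ *clear* if

$$f(c_q)>s-4h+r_q.$$

One test decides this. If $q$ is clear, then $f>s-4h$ on $q\cap\Omega$. Also, a ball centred in $\Omega$ and contained in a clear ball is clear, since $q\subseteq p$ means $|c_p-c_q|\le r_p-r_q$.

**Definition 3.2** (trial of level $s$ with budget $B$). Start with $S=Z$ and with weight $1/|\mathcal P_0|$ on every ball of $\mathcal P_0$. Repeat the following step at most $B$ times.

(a) Suppose the balls incident with some $z\in S$ have total weight less than $1$. Test whether $f(z)\le s+\varepsilon$. If so, end with the *witness* $z$. If not, double the weights of these balls.

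(b) If there is no such $z$, apply Proposition 3.1 to all incidences between $S$ and the balls of positive weight. This gives a ball $q$ with

$$w\{p:p\supseteq q\}\ge\frac1\rho,\qquad |S\cap q|\ge\frac{|S|}{\rho\,w(\mathcal P_0)}. \tag{3.1}$$

Test $q$. If it is clear, delete $S\cap q$ from $S$, and end with a *cover* if $S$ is now empty. If it is not clear, give weight zero to every $p\supseteq q$.

A trial which ends in neither way is *inconclusive*. A cover proves $f^*\ge s-5h$.

**Algorithm 3.1.**

*Initial step:* Put $L=-2$, $U=2$ and $B=1$, and record any point of $K$.

*Iterative step:* Put $s_-=-2$ and $s_+=2$. While $s_+-s_->5h$, try the level $s=(s_-+s_+)/2$ with budget $B$.

- After a cover, put $s_-=s$ and $L=\max(L,s-5h)$.
- Otherwise put $s_+=s$. If there is a witness and $s+\varepsilon<U$, record it and put $U=s+\varepsilon$.

Then double $B$.

*Stopping rule:* Stop when $U-L\le\varepsilon+\delta$.

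The bounds $L$ and $U$ are valid at all times. It remains to prove Proposition 3.1 and to count the tests.

## 4. The iterative step

The ball $q$ is found by a second bisection, which uses no tests. We repeatedly shrink a set of incidences by subdividing either its points or its balls. At each stage there is a number $j$ such that the balls through a point have $j$ effective degrees of freedom, while the points on a ball have $m-j$.

In this section constants implied by $O(\cdot)$ depend only on $n$. For a ball $p$ put

$$k_p=\frac1{r_p},\qquad \pi_p(x)=\frac{r_p^2-|x-c_p|^2}{2r_p},\qquad v_p(x)=\frac{c_p-x}{r_p}.$$

Then $p=\{\pi_p\ge0\}$, every incidence has $\pi_p(z)\ge h/2$, and

$$\begin{aligned}\pi_p(x+u)&=\pi_p(x)+v_p(x)\cdot u-\tfrac12k_p|u|^2,\\ v_p(x+u)&=v_p(x)-k_pu,\\ |v_p(x)|^2&=1-2k_p\pi_p(x).\end{aligned}\tag{4.1}$$

We say that $E'\subseteq E$ has *loss* $(A_1,A_2)$ if $a(E')\ge a(E)/A_1$ and $b(E')\ge b(E)/A_2$.

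**Lemma 4.1.** *Let a subset of $E$ of mass at least $\gamma\mu(E)>0$ be partitioned into non-empty parts. Suppose each point occurs in at most $A_1$ parts and each ball in at most $A_2$. Then some part has loss $(2A_1/\gamma,\,2A_2/\gamma)$.*

**Proof.** Summing over the parts $E_i$,

$$\sum_i\left(\frac{\gamma a(E)}{2A_1}|S(E_i)|+\frac{\gamma b(E)}{2A_2}w(\mathcal P(E_i))\right)\le\gamma\mu(E)\le\sum_i\mu(E_i).$$

For some $i$, therefore, $\mu(E_i)$ is at least the $i$th term on the left. □

**Definition 4.1.** Let $\ell>0$ and $0<\beta\le1$, and put $J_p(z)=(v_p(z),\ell k_p)\in\mathbb R^{n+1}$. A non-empty set $E$ of incidences is an *$(\ell,\beta)$-system* if

(1) $S(E)$ has diameter at most $\ell$;

(2) $\ell k_p\le1$ for all $p\in\mathcal P(E)$;

(3) $|J_p(z)-J_{p'}(z)|\le\beta$ for all $z\in S(E)$ and $p,p'\in\mathcal P(E)$.

Its *variation* is $\beta\ell$.

By (4.1),

$$|J_p(z')-J_{p'}(z')|\le2|J_p(z)-J_{p'}(z)|\quad\text{whenever }|z-z'|\le\ell. \tag{4.2}$$

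Let $D(t)$ be an integer such that every set of diameter at most $1$ in $\mathbb R^{n+1}$ splits into at most $D(t)$ sets of diameter at most $t$. We use three ratios $2\le M\le\Lambda\le\Gamma$, to be chosen in Section 5, and put

$$\sigma=\frac1{100\Gamma^2},\qquad\theta=\min\left(\sigma,\frac1{4D(\sigma)}\right).$$

For the rest of this section $E$ is an $(\ell,\beta)$-system with mean degrees $a$ and $b$, and $x_0$ is a fixed point of $S(E)$.

### 4.1. Terminal systems

**Definition 4.2.** A point $z\in S(E)$ is *deep* if

$$w\{p\in\mathcal P(E):\pi_p(z)\ge\theta\beta\ell\}\ge\theta a.$$

The system is *terminal* if its incidences at deep points have mass at least $\mu(E)/2$.

**Proposition 4.1.**

(1) *A system of variation at most $h/2$ is terminal.*

(2) *If $E$ is terminal and $D=D(\theta/10)$, then some ball $q$ centred in $\Omega$ satisfies $w\{p:p\supseteq q\}\ge\theta a/D$ and $|S\cap q|\ge b/(2D)$.*

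**Proof.** (1) Every incidence has $\pi_p(z)\ge h/2\ge\theta\beta\ell$. A point which is not deep therefore carries mass less than $\theta a$. Together such points carry at most $\theta\mu(E)\le\mu(E)/4$.

(2) A point carries mass at most $w(\mathcal P(E))$, so there are at least $b/2$ deep points. Put $H=\theta\beta\ell$. Split $\mathcal P(E)$ into $D$ classes on each of which $J_p(x_0)$ has diameter at most $\theta\beta/10$. By the pigeonhole principle there are a class $\mathcal C$ and a set $S_1$ of at least $b/(2D)$ points such that

$$w\{p\in\mathcal C:\pi_p(z)\ge H\}\ge\theta a/D\qquad(z\in S_1). \tag{4.3}$$

For $p,p'\in\mathcal C$ and every $x\in\mathbb R^n$, (4.1) gives

$$|(\pi_p-\pi_{p'})(x)-(\pi_p-\pi_{p'})(x_0)|\le e(x):=\frac H{10}\left(1+\frac{|x-x_0|^2}{\ell^2}\right). \tag{4.4}$$

List $\mathcal C$ in decreasing order of $\pi_p(x_0)$. Let $p_0$ be the first ball at which the accumulated weight reaches $\theta a/D$, and define

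$$q=\{x:\pi_{p_0}(x)\ge e(x)\}.$$

Every ball $p$ up to and including $p_0$ has $\pi_p\ge\pi_{p_0}-e$ by (4.4), and so contains $q$.

Let $z\in S_1$. The balls before $p_0$ have weight less than $\theta a/D$, so by (4.3) some $p$ at or after $p_0$ has $\pi_p(z)\ge H$. Since $e(z)\le H/5$, we get $\pi_{p_0}(z)\ge H-e(z)>e(z)$. Thus $S_1\subseteq q$.

Finally, completing the square shows that $q$ is a ball centred on the segment from $x_0$ to $c_{p_0}$. This segment lies in $\Omega$. □

### 4.2. System elimination

If a system is not terminal, we can discard incidences until every remaining point nearly maximises $\pi_p$ for each of its balls.

**Proposition 4.2.** *If $E$ is not terminal, it has a subset $E'$ with $\mu(E')\ge\mu(E)/4$ and the following properties.*

(1) *If $(z,p)\in E'$, then $1-3\sigma\beta\le|v_p(z)|\le1$.*

(2) *If $(z,p),(z',p),(z,p')\in E'$ and $u=z'-z$, then*

$$-v_p(z)\cdot u\le3\sigma\beta\ell, \tag{4.5}$$

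$$(v_{p'}(z)-v_p(z))\cdot u+\tfrac12(k_p-k_{p'})|u|^2\le6\sigma\beta\ell. \tag{4.6}$$

**Proof.** Discard the incidences at deep points. For each remaining $z$, split $\{p:(z,p)\in E\}$ into $D(\sigma)$ groups on each of which $J_p(z)$ has diameter at most $\sigma\beta$. Discard the incidences of $z$ with groups of weight less than $\theta a$. This removes further mass at most $|S(E)|D(\sigma)\theta a\le\mu(E)/4$. Let $E'$ be what is left.

Take $(z,p)\in E'$ and $z'\in S(E')$. The group of $p$ at $z$ has weight at least $\theta a$, and $z'$ is not deep. So some $p''$ in the group has $\pi_{p''}(z')<\theta\beta\ell$. Also $\pi_{p''}(z)>0$. By (4.1), the increments of $\pi_p$ and $\pi_{p''}$ from $z$ to $z'$ differ by at most $\frac32\sigma\beta\ell$. Hence

$$\pi_p(z')-\pi_p(z)\le3\sigma\beta\ell\qquad\bigl((z,p)\in E',\ z'\in S(E')\bigr). \tag{4.7}$$

When $z'=z$, the ball $p''$ satisfies $|v_{p''}(z)|\ge|v_{p''}(z)|^2\ge1-2\theta\beta$, because $\ell k_{p''}\le1$. This gives (1).

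For (2), apply (4.7) to the incidences $(z',p)$ and $(z,p')$ to obtain

$$-v_p(z)\cdot u+\tfrac12k_p|u|^2\le3\sigma\beta\ell,\qquad v_{p'}(z)\cdot u-\tfrac12k_{p'}|u|^2\le3\sigma\beta\ell .$$

The first inequality implies (4.5), and their sum is (4.6). □

### 4.3. System reduction

**Proposition 4.3.** *There is $C_0=C_0(n)\ge2$ such that every non-terminal $(\ell,\beta)$-system satisfies one of the following.*

(1) *It contains an $(\ell/M,\beta)$-system with loss $(C_0,C_0)$.*

(2) *For some $j\in\{0,\dots,m\}$ it contains both*

- *an $(\ell,\beta/\Lambda)$-system with loss $(C_0M\Lambda^j,\ C_0)$, called a ball reduction of type $j$; and*
- *an $(\ell/\Gamma,\beta)$-system with loss $(C_0,\ C_0\Lambda^j\Gamma^{m-j})$, called a point reduction of type $j$.*

**Proof.** Take $E'$ from Proposition 4.2. Say that $(z,p)\in E'$ has *type $*$* if some $(z,p')\in E'$ satisfies

$$|v_{p'}(z)-v_p(z)|\le\beta/\Lambda,\qquad \ell(k_p-k_{p'})\ge M\beta/\Lambda .$$

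For any other $(z,p)\in E'$, put

$$G(z,p)=\{v_{p'}(z):(z,p')\in E',\ k_{p'}\le k_p\}.$$

The *type* of $(z,p)$ is the least $j\ge0$ such that $G(z,p)$ lies within distance $\beta/\Lambda$ of a linear subspace of dimension $j+1$. Clearly $j\le m$.

There are $n+1$ types. The incidences of some one type therefore form a set $E''$ of mass at least $\mu(E)/(4(n+1))$. We partition $E''$ using grids of half-open cubes and apply Lemma 4.1. Note that decreasing $\ell$ preserves conditions (2) and (3) of Definition 4.1.

*Case 1: type $*$.* Let $(z,p),(z',p)\in E''$ and put $t=|z'-z|/\ell$. Inequality (4.6), for the ball $p'$ in the definition of type $*$, gives

$$Mt^2-2t\le12\sigma\Lambda<3/M .$$

If $t\ge3/M$, the left side would be at least $t\ge3/M$. So the points joined to any one ball have diameter at most $3\ell/M$.

Partition $E''$ according to the cube of diameter $\ell/M$ which contains $z$. Each point occurs in one part and each ball in $O(1)$ parts. This proves (1).

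*Case 2: type $j$, the ball reduction.* Fix $z$, and choose $p_1$ with $k_{p_1}$ greatest subject to $(z,p_1)\in E''$. All vectors $v_p(z)$ with $(z,p)\in E''$ belong to $G(z,p_1)$, so they lie within $\beta/\Lambda$ of one $(j+1)$-dimensional subspace. By Proposition 4.2(1) they lie within $3\beta/\Lambda$ of its unit sphere, which has dimension $j$. As their diameter is at most $\beta$, they split into $O(\Lambda^j)$ sets of diameter at most $\beta/\Lambda$.

On each of these sets $\ell k_p$ varies by less than $M\beta/\Lambda$, since no incidence of $E''$ has type $*$. The vectors $J_p(z)$ thus split into $O(M\Lambda^j)$ sets of diameter at most $\beta/\Lambda$.

Partition $E''$ according to the cube of diameter $\beta/(2\Lambda)$ in $\mathbb R^{n+1}$ which contains $J_p(x_0)$. By (4.2), each part is an $(\ell,\beta/\Lambda)$-system, and each point occurs in $O(M\Lambda^j)$ parts. Each ball occurs in one part. This gives the ball reduction.

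*Case 2, continued: the point reduction.* Fix $p$, and let $R=\{z:(z,p)\in E''\}$. For $z\in R$ put $v_0=v_p(z)$. By minimality of $j$ we can successively choose $v_1,\dots,v_j\in G(z,p)$ with

$$\operatorname{dist}\bigl(v_i,\operatorname{span}(v_0,\dots,v_{i-1})\bigr)>\beta/\Lambda.$$

Form the simplex

$$T_z=\operatorname{co}\{0,\ -v_0,\ (v_1-v_0)/\beta,\dots,(v_j-v_0)/\beta\}.$$

It lies in the unit ball. Since $|v_0|\ge1/2$, its $(j+1)$-dimensional volume is at least $\Lambda^{-j}/(2(j+1)!)$. The balls defining $G(z,p)$ have $k_{p'}\le k_p$, so (4.5) and (4.6) give

$$y\cdot(z'-z)\le6\sigma\ell\qquad(y\in T_z,\ z'\in R). \tag{4.8}$$

Let $R_0\subseteq R$ be a maximal set with mutual distances at least $\ell/\Gamma$. Take distinct $z,z'\in R_0$, and let $u=z'-z$, $y\in T_z$ and $y'\in T_{z'}$. Applying (4.8) at both points,

$$\bigl((z'+\ell y')-(z+\ell y)\bigr)\cdot u\ge|u|^2-12\sigma\ell^2\ge\tfrac12|u|^2 .$$

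Hence the simplexes $z+\ell T_z$, for $z\in R_0$, are at mutual distance at least $\ell/(2\Gamma)$.

Their open $\ell/(4\Gamma)$-neighbourhoods are disjoint and lie in one ball of radius $3\ell$. Each contains the product of its simplex with an orthogonal open ball of dimension $m-j$ and radius $\ell/(4\Gamma)$. Each therefore has volume at least a constant times $\ell^n\Lambda^{-j}\Gamma^{-(m-j)}$. Comparing volumes,

$$|R_0|=O(\Lambda^j\Gamma^{m-j}).$$

Partition $E''$ according to the cube of diameter $\ell/\Gamma$ which contains $z$. Each point occurs in one part. By maximality of $R_0$, each ball occurs in $O(\Lambda^j\Gamma^{m-j})$ parts. This gives the point reduction. □

## 5. Convergence results

A ball reduction mainly lowers $a$, and a point reduction mainly lowers $b$. The exponent $\kappa$ arises from sharing the loss equally between them.

**Proof of Proposition 3.1.** We first find an initial system. The balls of $\mathcal P(E)$ have radii in $[h,5]$. Some range $[\ell_0,2\ell_0)$ of radii, with $\ell_0\le5$, therefore carries a fraction $1/O(\ln(1/h))$ of the mass. Partition these incidences according to the cube of diameter $\ell_0$ containing the point. Each ball meets $O(1)$ cubes, and Lemma 4.1 selects a part.

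At any one of its points $x_0$, the vectors $(v_p(x_0),\ell_0k_p)$ have length at most $3$. Split the balls into $O(1)$ classes on which these vectors have diameter at most $1/2$, and apply the lemma again. By (4.2) we obtain an $(\ell_0,1)$-system, with both losses $O(\ln(1/h))$.

Choose a positive integer $g$ with $\zeta:=n/g\le\eta/4$, and put

$$M=C_0^g,\qquad\Lambda=M^g,\qquad\Gamma=\Lambda^g .$$

Then $C_0\le M^\zeta$, $C_0M\le\Lambda^\zeta$ and $C_0\Lambda^m\le\Gamma^\zeta$.

Say that a reduction has *length* $x$ if it divides the variation by $e^x$. By Proposition 4.3, the logarithms of its two losses are at most

- $(\zeta x,\ \zeta x)$ in case (1);
- $((j+\zeta)x,\ \zeta x)$ for a ball reduction of type $j$;
- $(\zeta x,\ (m-j+\zeta)x)$ for a point reduction of type $j$.

Reduce until the system is terminal. Let $x_j$ and $y_j$ be the total lengths so far of the ball and point reductions of type $j$. When offered type $j$, take the ball reduction if $jx_j\le(m-j)y_j$, and the point reduction otherwise. By induction, $d_j=jx_j-(m-j)y_j$ always satisfies $|d_j|\le m\ln\Gamma$. Now

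$$jx_j=\frac{j(m-j)}m(x_j+y_j)+\frac jm d_j,\qquad (m-j)y_j=\frac{j(m-j)}m(x_j+y_j)-\frac{m-j}m d_j .$$

Both quantities are thus at most $\kappa(x_j+y_j)+m\ln\Gamma$.

The variation starts at no more than $5$. By Proposition 4.1(1) it exceeds $h/2$ before each reduction. So the process ends, with total length at most $\ln(10\Gamma/h)$. Each of the two accumulated losses is at most

$$O(\ln(1/h))\,\Gamma^{nm}(10\Gamma/h)^{\kappa+\zeta}.$$

Apply Proposition 4.1(2) to the terminal system. The numbers $\Gamma$ and $\theta$ depend only on $n$ and $\eta$, and the logarithm is absorbed by a factor $h^{-\eta/4}$. □

**Lemma 5.1.** *Suppose that $|X|\le N$ and $F_X\ge\min(f-\varepsilon,t)$ on $K$. There is $B_0=O(N\rho\ln^2(1/h))$ such that no trial of a level $s\in[-2,2]$ with $s\le t$ is inconclusive when $B\ge B_0$.*

**Proof.** For each $x\in X$ with $f(x)\ge s$, *mark* a ball $p\in\mathcal P_0$ with

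$$|c_p-x|\le h,\qquad f(x)-s+2h\le r_p<f(x)-s+3h .$$

Then $f(c_p)\ge f(x)-h>s-4h+r_p$. So marked balls are clear, and never receive weight zero.

If weights are doubled at $z$, then $f(z)>s+\varepsilon$, whence $F_X(z)\ge s$. Some $x\in X$ thus has $|z-x|\le f(x)-s$, and its marked ball is incident with $z$. Every doubling therefore doubles the weight of a marked ball.

Only weights less than $1$ are doubled, so there are at most $N\log_2(2|\mathcal P_0|)$ doublings. Each adds less than $1$ to the total weight. All the weight ever created is consequently at most

$$W=1+N\log_2(2|\mathcal P_0|).$$

By (3.1), each tested ball which is not clear destroys weight at least $1/\rho$. There are at most $\rho W$ of these. Each clear one removes at least a fraction $1/(\rho W)$ of $S$, so there are at most $1+\rho W\ln|Z|$ of those. Both $\ln|Z|$ and $\ln|\mathcal P_0|$ are $O(\ln(1/h))$, and the lemma follows. □

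**Proof of Theorem 2.1.** Let $X$ and $t$ be as in Lemma 5.1. Unless the algorithm has already stopped, consider the end of the first iterative step with $B\ge B_0$. At that moment

$$L\ge s_--5h\ge s_+-\delta .$$

If $s_+$ came from an inconclusive trial, then $s_+>t$. Otherwise $s_+=2$ or $s_+$ came from a witness, and then $U\le s_++\varepsilon$. In all cases, including an earlier stop,

$$L\ge t-\delta\qquad\text{or}\qquad U-L\le\varepsilon+\delta. \tag{5.1}$$

Each iterative step has $O(\ln(1/h))$ trials, and the budgets double. So the number of tests used is $O(N\rho\ln^3(1/h))$, which is at most $CN\delta^{-\kappa-\eta}$.

For (1), take $\varepsilon=0$ and $t=L_N(f)\le f^*\le U$. Either alternative in (5.1) gives $L\ge t-\delta$. For (2), take $t=f^*+2\delta$. The first alternative is then impossible, since $L\le f^*$. □

## 6. Lower bounds

We hide a few cones behind the distance function of a set $\Sigma$. An evaluation near $\Sigma$ settles only a small piece of it, while an evaluation farther away is unlikely to detect a cone.

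Let $n\ge3$, and put $d=\lfloor m/2\rfloor$ and $j=m-d$, so that $\kappa=jd/m$. Let $\Sigma\subseteq K$ be compact, let $\varphi(x)=\operatorname{dist}(x,\Sigma)$, and let $0<\Delta\le\tau\le1/4$. Given at most $2n$ random points $c_i\in K\setminus\Sigma$, define

$$f_0=\max\bigl(\varphi,\ \Delta+\min(\varphi,\tau)\bigr),\qquad f(x)=\max\Bigl(f_0(x),\ \max_i\bigl(\Delta+\varphi(c_i)-|x-c_i|\bigr)\Bigr).$$

Both functions have Lipschitz constant at most $1$, and

$$\max(\varphi,\Delta)\le f\le\varphi+\Delta,\qquad f^*=\Delta,\qquad f(c_i)=\Delta+\varphi(c_i). \tag{6.1}$$

**Lemma 6.1.** *Assume the following.*

(1) *For every $i$, every $\xi\in\Sigma$, every unit vector $e$ and every $\alpha>0$, the vector $(c_i-\xi)/|c_i-\xi|$ lies within $\alpha$ of $e$ with probability at most $A\alpha^j$.*

(2) *If $\varphi(x)\le1/2$ and $\xi\in\Sigma$ is nearest to $x$, then $|x-\xi'|^2\ge\varphi(x)^2+\frac12|\xi-\xi'|^2$ for all $\xi'\in\Sigma$.*

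*Suppose that $4nAQ(2\Delta/\tau)^{j/2}\le1$, and that $Q$ balls of radius $\sqrt{10\tau\Delta}$ cannot cover $\Sigma$. Then for every rule making at most $Q$ evaluations, some realisation of $f$ has $\min_KF_{X'}\le0$ with probability at least $1/2$.*

**Proof.** Fix $x$ and a nearest point $\xi\in\Sigma$. If $f(x)>f_0(x)$, then $\varphi(x)>\tau$, and for some $i$

$$\varphi(x)+|x-c_i|<\Delta+|c_i-\xi| .$$

Let $e$ and $e'$ be the unit vectors from $\xi$ towards $x$ and $c_i$. We have

$$|x-c_i|\ge(c_i-x)\cdot e'=|c_i-\xi|-\varphi(x)\,e\cdot e' .$$

Hence $\varphi(x)(1-e\cdot e')<\Delta$, and so $|e-e'|^2<2\Delta/\tau$. By (1), the probability that $f(x)\ne f_0(x)$ is at most $2nA(2\Delta/\tau)^{j/2}$.

Fix the random choices of the rule, and let $X'$ be the set it selects for $f_0$. With probability at least $1/2$, the functions $f$ and $f_0$ agree on $X'$. In that event the rule selects $X'$ for $f$ as well.

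Suppose then that $x\in X'$ and $\xi'\in\Sigma$ satisfy $f_0(x)>|x-\xi'|$. This forces $f_0(x)>\varphi(x)$, so $\varphi(x)<\tau+\Delta\le2\tau$. Also $|x-\xi'|<\varphi(x)+\Delta$. By (2), the point $\xi$ nearest to $x$ satisfies

$$|\xi-\xi'|^2\le2\bigl(2\varphi(x)\Delta+\Delta^2\bigr)\le10\tau\Delta .$$

Thus $\Sigma\cap\{F_{X'}>0\}$ is covered by $Q$ balls of radius $\sqrt{10\tau\Delta}$, and cannot be all of $\Sigma$. Averaging over the choices of the rule, and then fixing a suitable realisation of the $c_i$, completes the proof. □

**Proof of Theorem 2.2(1).** Write $x=(x',x'')\in\mathbb R^{d+1}\times\mathbb R^j$, and put

$$\Sigma=\{(x',0):|x'|=1\},\qquad\Delta=2(\varepsilon+\delta),\qquad\tau=\tfrac14\Delta^{(j-d)/m}.$$

Let $y$ be uniform in the ball of radius $1/(4\sqrt j)$ about the origin of $\mathbb R^j$, and let $e_1,\dots,e_j$ be the standard basis. As hidden points take the set $X$ of the $2j\le n$ points $(0,\pm(\frac12e_i+y))$. For small $\delta$ we have $\Delta\le\tau$, and $f$ is admissible because $\varphi\le\sqrt2$ on $K$.

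For $\xi=(\xi_0,0)\in\Sigma$, the map $u\mapsto(-\xi_0,u)/\sqrt{1+|u|^2}$ is bi-Lipschitz on $|u|\le1$, uniformly in $\xi$. So assumption (1) of Lemma 6.1 holds with $A=A(n)$. Assumption (2) follows from the identity

$$|x-\xi'|^2=\varphi(x)^2+|x'|\,|\xi-\xi'|^2,$$

since $|x'|\ge1-\varphi(x)$.

Covering $\Sigma$ takes at least a constant times $(\tau\Delta)^{-d/2}$ balls of the stated radius. Both this number and $(\tau/\Delta)^{j/2}$ have order $\Delta^{-jd/m}$. The lemma therefore applies whenever $Q\le c\delta^{-\kappa}$, and gives $\min_KF_{X'}\le0=f^*-2(\varepsilon+\delta)$.

It remains to check that every realisation has the stated certificates. For $c=(0,c'')\in X$ and $x\in K$,

$$\varphi(c)^2-|x-c|^2=1-|x|^2+2c''\cdot x''. \tag{6.2}$$

This is non-negative for at least one of $c$ and $-c$. By (6.1), those two evaluations prove $f\ge\Delta$ on $K$. Hence $L_2(f)=f^*$.

For the localising property, choose $c\in X$ with $c''\cdot x''\ge|x''|/(4\sqrt j)$. We have

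$$\varphi(x)\le1-|x'|+|x''|\le1-|x|^2+2|x''|,$$

so (6.2) is at least $\varphi(x)/(4\sqrt j)$. Dividing by $\varphi(c)+|x-c|\le3$ gives

$$F_X(x)\ge\Delta+\frac{\varphi(x)}{12\sqrt j}.$$

If $F_X(x)<f^*+2\delta$, it follows that $\varphi(x)<\varepsilon$. Then $F_X(x)\ge\Delta\ge f(x)-\varepsilon$ by (6.1). Thus $X$ is $(\varepsilon,\delta)$-localising. □

**Proof of Theorem 2.2(2).** Translate so that $K$ contains the ball of radius $r>0$ about the origin. Write $\mathbb R^n=\mathbb R^d\times\mathbb R^{j+1}$, and put

$$\Delta=4\delta,\qquad\omega=\tfrac14\sqrt{r/n},\qquad\Sigma=\{(x',0):|x'|\le\omega\sqrt\Delta\},\qquad\tau=\tfrac14\Delta^{j/m}.$$

The hidden points are $\pm r$ times the members of a uniformly random orthonormal basis of the second factor. For small $\delta$ we have $\Sigma\subseteq K$ and $\Delta\le\tau$. Also $f$ is admissible, because $\varphi\le2-r$ on $K$.

Each hidden point is uniform on a $j$-dimensional sphere, which gives assumption (1) of Lemma 6.1. Assumption (2) holds because $\Sigma$ is convex. Covering $\Sigma$ takes at least a constant times $\tau^{-d/2}$ balls. Both this number and $(\tau/\Delta)^{j/2}$ have order $\delta^{-\kappa/2}$. By the lemma, it now suffices to show that $L_{N_0}(f)\ge\Delta/2$.

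Let $X$ consist of the hidden points, the points $(\pm re_i,0)$ for $i\le d$, and an $r/(4\sqrt n)$-net chosen within $\{x\in K:|x|\ge r/\sqrt n\}$. Its size is at most some $N_0$ depending only on $K$. For $|c|=r$ we have

$$r-|x-c|\ge\frac{c\cdot x}r-\frac{|x|^2}{2r}.$$

We distinguish three ranges of $|x|$.

- If $|x|\le\sqrt{r\Delta}$, a hidden point with $c\cdot x\ge0$ gives $F_X(x)\ge\Delta/2$.
- If $\sqrt{r\Delta}\le|x|\le r/\sqrt n$, one of the first $2n$ points has $c\cdot x\ge r|x|/\sqrt n$. Since $f(c)\ge r-\omega\sqrt\Delta$, we get $F_X(x)\ge|x|/(2\sqrt n)-\omega\sqrt\Delta\ge\omega\sqrt\Delta$.
- If $|x|\ge r/\sqrt n$, the net gives $F_X(x)\ge3r/(4\sqrt n)-\omega\sqrt\Delta$.

For small $\delta$, all three bounds are at least $\Delta/2$. □

## 7. Examples

**Example 1.** Suppose that $|X|=N$ and $\min_KF_X=f^*$. Then $K$ is covered by the balls with centres $c\in X$ and radii $f(c)-f^*$. On each, $f-f^*$ is at least the distance to the boundary. Integrating over these balls gives $I_\delta(f)=O(N\delta^{-(n-1)})$.

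For $f(x)=1-|x|$ on the unit ball this order is attained with $N=1$. Here $F_{\{0\}}=f$, so Theorem 2.1(2) gives a bracket of width $\delta$ after $O(\delta^{-\kappa_n-\eta})$ tests. By Theorem 2.1(1), the same count proves the bound $-\delta$ for every admissible function lying above this one, however irregular.

**Example 2.** The localising hypothesis cannot be replaced by $L_N(f)=f^*$. For a unit vector $\xi$ and small $\delta$, define on the unit ball

$$f_\xi(x)=\min\bigl(\max(1-|x|,\,2\delta),\ |x-\xi|\bigr).$$

The minimum is $0$, attained at $\xi$, and one evaluation at the origin proves this lower bound. Yet $f_\xi$ differs from $\max(1-|x|,2\delta)$ only within $2\delta$ of $\xi$. For uniformly random $\xi$, any fixed point detects the difference with probability $O(\delta^{n-1})$. Finding a point of value at most $\delta$, with probability $1/2$, therefore takes at least a constant times $\delta^{-(n-1)}$ evaluations.

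## 8. Discussion

The view of bisection through cones and membership tests is Wood's [17]. We have also borrowed his terms system, variation, elimination and reduction, for different objects. The envelope $F_X$ goes back to Piyavskii [15] and Shubert [16], and Mladineo [13] developed an algorithm for the spherical cone. The requirement that evaluations should localise the minimisers is in the spirit of Basso [5].

The comparison with the best possible algorithm is that of Hansen, Jaumard and Lu [10], who left the multivariate case open. Bouttier et al. [6] bounded the cost of the multivariate Piyavskii–Shubert algorithm. Bachoc, Cesari and Gerchinovitz [4] related this bound to $I_\delta$ and proved it nearly optimal when the Lipschitz constant is strictly overestimated. They also observed that the integral ceases to be a lower bound for $n\ge2$ when the constant is exact. Zhao [18] obtains a lower bound of order $I_\delta$, again under strict overestimation. Theorems 2.1 and 2.2 need no margin. To our knowledge they give the first exponent below $n-1$ in this setting, and the first matching bound for all algorithms.

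Several ingredients have precedents. The doubling of weights follows Littlestone [11], Brönnimann and Goodrich [7] and Alon et al. [2]. Proposition 3.1 is related to the combinatorial Macbeath regions of Mustafa and Ray [14] and of Dutta, Ghosh and Mustafa [9]. Here, however, the common piece must be a ball lying geometrically inside the others, since otherwise no single test would settle it. The separation of the simplexes $z+\ell T_z$ is Minty's device for monotone maps [12], and resembles Dudley's argument for approximating convex bodies [8]. The resulting trade between $j$ and $m-j$ is a discrete form of the dimension bounds for singular sets in [1, 3].

Our results have three limitations. We count only tests, and the constants and the work needed to choose a test may be very large. We have not replaced $\delta^{-\eta}$ by a power of $\ln(1/\delta)$, even in the plane. Finally, for $n\ge3$ the exponent is determined for the ball, and hence for the worst compact domain. For a cube, or for Wood's standard domain, we have shown only that it lies between $\kappa_n/2$ and $\kappa_n$.
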